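\documentclass[smallextended,natbib]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathptmx}
\usepackage{bm}
\newcommand{\cN}{{\cal N}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}

\title{The Local Maxima of the Marginal Likelihood of two-way tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Local Maxima of the Marginal Likelihood}
\institute{}
\maketitle

\begin{abstract}
When only the margins of an $R\times C$ table are observed, \cite{Forcina25} associates a local maximum of the multinomial likelihood with each extreme table, that is, with each upper Fr\'echet bound obtained after permuting rows and columns. This paper looks for all the local maxima. The first part shows that every vertex of the polytope of tables with the observed margins is a strict local maximum. There are no others if $k=\min(R,C)\le 3$, or if the partial sums of the row totals stay at distance at least $(3k)^{10}$ from those of the column totals, an event whose probability tends to one with the sample size. Extreme tables exhaust the local maxima, whatever the margins, only when $k=2$ or $R=C=3$. The second part shows that restrictions of this kind are needed: local maxima which are not vertices occur for every shape with $k\ge4$, and $(3k)^{10}$ cannot be replaced by a constant.
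\keywords{Ecological inference \and Extended hypergeometric distribution \and Transportation polytope \and Hodge--Riemann relations}
\end{abstract}

In ecological inference the row and column totals of a contingency table are known, its cells are not, and the parameters of interest are the conditional distributions by row. Under multinomial sampling the likelihood is then a sum over all the tables compatible with the totals. This function is not concave, so that to understand what likelihood methods return one has to know where its local maxima are.

\cite{Plackett77} examined the $2\times2$ case, where independence is a saddle point. For an $R\times C$ table, \cite{Forcina25} considered the extreme tables, which have the strongest positive association allowed by the margins once the categories have been suitably ordered. His Theorem 1 states that each of them solves the likelihood equations in the limit and is therefore a local maximum. Two questions remain. The equations hold also at independence, so a further argument is needed to recognize a maximum. More importantly, the theorem does not say whether there are other local maxima.

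In the first part of the paper we replace extreme tables with the larger collection of the vertices of the transportation polytope, and show that each vertex is a strict local maximum. The main result is the converse. There are no other local maxima when one of the two variables has at most three categories, whatever the margins. The same is true for tables of any size, unless some set of rows and some set of columns have nearly equal totals; the separation required is polynomial in the smaller dimension and does not depend on the larger one. With no assumption at all, at a local maximum any two rows have at most $C+1$ positive probabilities between them. In the second part we show that the converse is false in general, starting from a $4\times4$ table with eight observations.

The closest earlier results that we know concern two columns. There the likelihood is the probability of a given number of successes in independent trials, whose extrema were studied by \cite{Hoeffding56} by perturbing two trials at a time. Our second order condition compares a conditional covariance with its normal approximation; comparisons of this type are given by \cite{KouYing96} for $2\times2$ tables and by \cite{Cesari26} for binary trials conditioned on their sum. Like Hoeffding, we perturb two rows at a time, but we control the effect by the mixed Hodge--Riemann relations \citep{DinhNguyen06} in degree two. In degree one these reduce to the Alexandrov inequality which \cite{Egorychev81} applied to permanents. We also use the Poisson form of the likelihood, familiar from network tomography \citep{Vardi96}.

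Section 1 derives conditions for a local maximum, compares extreme tables with vertices and proves the main theorem. Section 2 constructs local maxima which are not vertices. The consequences for estimation are discussed in section 3, and a Fourier estimate is deferred to the Appendix.

\section{The local maxima for a single table}
\subsection{Notations and the Poisson form of the likelihood}
Let $R,C\ge2$ and $k=\min(R,C)$. The row totals $r_i$ and the column totals $c_j$ are positive integers with sum $n$, and $\cN$ is the collection of frequency tables $\bm N=(n_{ij})$ having these margins. The likelihood of the matrix $\bm P=(p_{j\mid i})$ of conditional probabilities is
$$
L(\bm P)=\sum_{\bm N\in\cN}\prod_{i=1}^R r_i!\prod_{j=1}^C\frac{p_{j\mid i}^{n_{ij}}}{n_{ij}!}.
$$
Zero probabilities are allowed, and local maxima are relative to the closed set of all stochastic matrices. Maxima approached as some log-odds ratios diverge are thus ordinary points of the parameter space. Because $L>0$ in the interior, $L>0$ at every local maximum.

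For a polynomial $f$ in $y_1,\dots,y_C$, write $[f]$ for its coefficient of $y_1^{c_1}\cdots y_C^{c_C}$. With $\ell_i=\sum_jp_{j\mid i}y_j$ we have $L=[\prod_i\ell_i^{r_i}]$.

A cell $(i,j)$ is often denoted by a single letter $e$. For a real table $\bm W=(w_e)\ge0$ put
$$
F(\bm W)=\sum_{\bm N\in\cN}\prod_e\frac{w_e^{n_e}}{n_e!},\qquad
U(\bm W)=F(\bm W)\exp\Big(-\sum_ew_e\Big).
$$
Thus $U$ is the probability that independent Poisson counts with means $w_e$ have the observed margins. If $\bm W$ has row sums $w_{i0}>0$ and $p_{j\mid i}=w_{ij}/w_{i0}$, then
$$
U(\bm W)=L(\bm P)\prod_i \exp(-w_{i0})\,w_{i0}^{r_i}/r_i!.
$$
Hence $\bm P$ is a (strict) local maximum of $L$ if and only if $\bm W=(r_ip_{j\mid i})$ is a (strict) local maximum of $U$. We identify $\bm P$ with this table $\bm W$. Since $U$ treats rows and columns alike, they may be interchanged.

The support $E$ of $\bm W$ is the set of its positive cells. We view it as a bipartite graph, with a node for each row and each column and with edge weights $w_e$. The {\it separation} of the margins is
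$$
\Delta=\min_{I,J}\Big|\sum_{i\in I}r_i-\sum_{j\in J}c_j\Big|,
$$
where $I$ and $J$ are sets of rows and of columns, not both empty and not both full.

\subsection{First and second order conditions}
Suppose that $F(\bm W)>0$. The terms of $F$, divided by their sum, form the extended hypergeometric distribution on the tables of $\cN$ which vanish outside $E$. Let $\bm M=(M_e)$ be its mean. For $e\in E$ we have $\partial\log U/\partial w_e=M_e/w_e-1$, so the likelihood equations on the support are $\bm M=\bm W$. When they hold, the Hessian of $\log U$ in directions $\bm X,\bm X'$ supported in $E$ is
\begin{equation}\label{Hess}
Q(\bm X,\bm X')=\mathrm{Cov}\Big(\sum_{e\in E}\frac{x_en_e}{w_e},\sum_{e\in E}\frac{x'_en_e}{w_e}\Big)-\sum_{e\in E}\frac{x_ex'_e}{w_e}.
\end{equation}
Note also that $F_{ij}=\partial F/\partial w_{ij}$ is the same sum as $F$, with $r_i$ and $c_j$ both lowered by one.

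\begin{lemma}\label{Cond}
Let $F(\bm W)>0$.
\begin{description}
\item{(i)} If $\bm W$ is a local maximum, then $\bm M=\bm W$ and $Q$ is negative semidefinite. Moreover $Q(\bm X,\bm X)<0$ for every $\bm X\ne\bm0$ supported in a single row of $E$.
\item{(ii)} If $\bm M=\bm W$, $Q$ is negative definite and $F_e<F$ for all $e\notin E$, then $\bm W$ is a strict local maximum.
\end{description}
\end{lemma}
{\sc Proof}
In (i) only the last statement needs an argument. If $Q(\bm X,\bm X)=0$, semidefiniteness gives $Q(\bm X,\bm X')=0$ for all $\bm X'$. Let $\bm X'$ agree with $\bm W$ in column $j$ and vanish elsewhere. The second argument of the covariance in (\ref{Hess}) is then the constant $c_j$, so $\sum_ix_{ij}=0$. For a table confined to one row this means $\bm X=\bm0$.

In (ii), $\partial U/\partial w_e<0$ near $\bm W$ for every $e\notin E$. Setting these coordinates to zero therefore increases $U$, strictly unless they are already zero. Among tables supported in $E$, $\bm W$ is a strict local maximum by the second derivative test. $\Box$

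\medskip
The {\it signs} of a cycle in $E$ form a table $\bm\sigma$, with entries alternately $+1$ and $-1$ along the cycle and $0$ elsewhere. Suppose that $\bm W$ has the observed margins, $F(\bm W)>0$ and $E$ contains exactly one cycle. The random table is then $\bm N=\bm W+\xi\bm\sigma$ for a scalar variable $\xi$, and $\bm M=\bm W$ means $\Ex\xi=0$. Let $a$ and $b$ be the smallest entries of $\bm W$ on the cells with $\sigma_e=1$ and $\sigma_e=-1$ respectively, and put
$$
v=\mathrm{Var}(\xi),\qquad \lambda=\sum_{\sigma_e\ne0}1/w_e .
$$
Part (ii) below is well known for $2\times2$ tables, see \cite{KouYing96}.

\begin{lemma}\label{Cycle}
In the setting just described:
\begin{description}
\item{(i)} if $\Ex\xi=0$, then $Q$ is negative semidefinite if and only if $v\lambda\le1$, and negative definite if and only if $v\lambda<1$;
\item{(ii)} $m=a+b$ is a positive integer, $v>0$, and $\xi+a$ is distributed as a sum of $m$ independent Bernoulli variables.
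\end{description}
\end{lemma}
{\sc Proof}
Here $Q(\bm X,\bm X)=v(\sum\sigma_ex_e/w_e)^2-\sum x_e^2/w_e$. Part (i) follows from the Cauchy--Schwarz inequality, with equality at $\bm X=\bm\sigma$.

Both $\xi+a$ and $b-\xi$ are cell counts, and $\xi+a$ takes all the values $x=0,\dots,m$. The probability of $x$ is proportional to $\binom mx\theta^x$, for some $\theta>0$, times factors of the form $1/(h+x)!$ or $1/(h+m-x)!$ with integers $h\ge0$. By a theorem of Laguerre \citep[see][]{PolyaSchur14}, if $f(t)=\sum f_xt^x$ has only real zeros, so has $\sum f_xt^x/x!$. Applied to $t^hf(t)$ and to $t^{h+m}f(1/t)$, this shows that both kinds of factor preserve real zeros. Starting from $(1+\theta t)^m$, we find that the generating function of $\xi+a$ has $m$ negative zeros, which proves (ii). $\Box$

\subsection{Extreme tables and vertices}
\begin{definition}
A nonnegative table with the observed margins is a {\bf vertex} if its support contains no cycle. It is {\bf extreme} if rows and columns can be ordered so that there are no two positive cells $(i,j)$, $(i',j')$ with $i<i'$ and $j>j'$.
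\end{definition}
The tables of the first kind are the vertices of the transportation polytope. They have integer entries and are determined by their support and margins \citep{KleeWitzgall68}. The second condition says that every upper left partial sum of the table equals the smaller of the corresponding cumulative margins. These tables are therefore the upper Fr\'echet bounds used by \cite{Forcina25}. Their positive cells lie on a staircase, so every extreme table is a vertex. For a vertex $\bm Z$, write $\bm P_{\bm Z}=(z_{ij}/r_i)$.

\begin{example}\label{Ex1}
Take row totals $(4,4,4)$ and column totals $(3,3,3,3)$. Up to permutations, the only extreme table is $\bm Z_1$ in Table \ref{Tab1}. The vertex $\bm Z_2$ is not extreme: in any ordering, the entry 3 of the middle row violates the definition together with the entry 1 of the first or of the last row. The two likelihoods are $(27/64)^2(24/64)$ and $(27/64)^3$. Thus, contrary to a comment in \cite{Forcina25}, the largest likelihood need not belong to an extreme table.
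\begin{table}[h!]
\centering
\caption{An extreme table, and a vertex with a larger likelihood}\label{Tab1}
\begin{tabular}{rrrrcrrrr}\hline
\multicolumn{4}{c}{$\bm Z_1$}&\hspace{6mm}&\multicolumn{4}{c}{$\bm Z_2$}\\ \hline
3&1&0&0&&3&0&0&1\\
0&2&2&0&&0&3&0&1\\
0&0&1&3&&0&0&3&1\\ \hline
\end{tabular}
\end{table}
\end{example}

\subsection{Main results}
We use the following case of the mixed Hodge--Riemann relations.
\begin{description}
\item{(HR)} Let $p\in\{1,2\}$ and $n\ge2p$. Let $\Omega$ be a product of $n-2p$ linear forms in $y_1,\dots,y_C$ with positive coefficients, and let $\omega$ be one more such form. Suppose that $\alpha$ is a real form of degree $p$ with $[\Omega\omega\alpha f]=0$ for all forms $f$ of degree $p-1$. Then $(-1)^p[\Omega\alpha^2]\ge0$, with equality only if $\alpha$ lies in the ideal generated by the monomials $y_j^{c_j+1}$.
\end{description}
This is Theorem A of \cite{DinhNguyen06} for the product of complex projective spaces of dimensions $c_1,\dots,c_C$. The cohomology ring of that manifold is the polynomial ring modulo the ideal above, integration is $[\,\cdot\,]$, and the K\"ahler classes are the linear forms with positive coefficients.

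\begin{lemma}\label{Rows}
Let $\bm W$ be a local maximum, with $d_i$ positive cells in row $i$. Then
\begin{description}
\item{(i)} $d_i\ge2$ implies $r_i\ge2$;
\item{(ii)} $d_i+d_h\le C+1$ for any two distinct rows $i,h$;
\item{(iii)} no two rows have the same pair of columns as their support.
\end{description}
\end{lemma}
{\sc Proof}
Let $\bm X$ be supported in $E$, with zero row sums. Let $\bm X_i$ be its part in row $i$ and $\eta_i=\sum_jx_{ij}y_j$. We have
$$
U(\bm W+t\bm X)/U(\bm W)=\Big[\prod_i(\ell_i+t\eta_i/r_i)^{r_i}\Big]\Big/L .
$$
The first derivative vanishes at $t=0$, so the second is $Q(\bm X,\bm X)$. If $r_i=1$ and $\bm X=\bm X_i$, the expression is linear in $t$. Lemma \ref{Cond}(i) then forces $\bm X_i=\bm0$, which proves (i).

In (ii) and (iii) we may assume $d_i,d_h\ge2$, so that $\Omega=\prod_g\ell_g^{r_g}/(\ell_i^2\ell_h^2)$ is a product of $n-4$ linear forms. Take $\bm X=\bm X_i+\bm X_h$ and $\alpha=\eta_i\ell_h+\eta_h\ell_i$. Differentiation gives
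$$
L\,Q(\bm X,\bm X)=[\Omega\alpha^2]-\frac{[\Omega\eta_i^2\ell_h^2]}{r_i}-\frac{[\Omega\eta_h^2\ell_i^2]}{r_h},
\qquad
L\,Q(\bm X_i,\bm X_i)=\frac{r_i-1}{r_i}[\Omega\eta_i^2\ell_h^2].
$$
By Lemma \ref{Cond}(i) it follows that, for $\bm X\ne\bm 0$,
\begin{equation}\label{Neg}
\frac{[\Omega\alpha^2]}{L}=Q(\bm X,\bm X)+\frac{Q(\bm X_i,\bm X_i)}{r_i-1}+\frac{Q(\bm X_h,\bm X_h)}{r_h-1}<0 .
\end{equation}
The forms $\alpha$ thus fill a space $S$ of dimension $d_i+d_h-2$ on which $[\Omega\alpha^2]$ is negative definite. This remains true for a product $\Omega'$ obtained by slightly increasing all the coefficients of the factors of $\Omega$.

Suppose that $\dim S\ge C$, and let $\omega=\sum_jy_j$. There is a nonzero pair $(\alpha,t)\in S\times\mathbb R$ such that $\beta=\alpha+t\omega^2$ satisfies the $C$ equations $[\Omega'\omega\beta y_j]=0$. Their sum gives $[\Omega'\beta\omega^2]=0$. Hence, by (HR),
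$$
[\Omega'\alpha^2]=[\Omega'\beta^2]+t^2[\Omega'\omega^4]\ge t^2[\Omega'\omega^4].
$$
Since $[\Omega'\omega^4]>0$, this forces first $\alpha=0$ and then $t=0$. The contradiction proves (ii).

For (iii), let both rows have support $\{j,l\}$. If $\ell_i=\ell_h$, the choice $\eta_i=-\eta_h=y_j-y_l$ gives $\alpha=0$, contrary to (\ref{Neg}). Otherwise $\ell_i-\ell_h$ is a nonzero multiple of $y_j-y_l$. With $H=\Omega\ell_i\ell_h$, the likelihood equations in the four cells read
\begin{equation}\label{Cof}
[H\ell_hy_j]=[H\ell_hy_l]=[H\ell_iy_j]=[H\ell_iy_l]=L .
\end{equation}
They imply $[Hy_j^2]=[Hy_jy_l]=[Hy_l^2]=L>0$. Now $H$ is stable, that is, it has no zero with all variables in the open upper half plane. Differentiation and substitution of real values turn a stable polynomial into a stable one or into zero \citep[Lemma 2.4]{Wagner11}. Extract from $H$ the coefficient of $\prod_{g\ne j,l}y_g^{c_g}$ and set $y_l=1$. The result is a polynomial in $y_j$ with only real zeros and with three consecutive coefficients equal to $L$. This contradicts Newton's inequalities. $\Box$

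\medskip
With three columns, Lemma \ref{Rows} leaves only one way for the support to contain a cycle. The next Lemma deals with it.

\begin{lemma}\label{Hex}
In the setting of Lemma \ref{Cycle}, suppose that $\Ex\xi=0$ and that the cycle has six cells, whose entries have sum $s\ge6$. Then $v\lambda>1$.
\end{lemma}
{\sc Proof}
Suppose that $v\lambda\le1$. Let $s_+$ and $s_-$ be the sums of the entries with $\sigma_e=1$ and $\sigma_e=-1$, and let $A$ and $B$ be the reciprocals of the corresponding products.

We first show that $s_+\ge2$. The three entries with $\sigma_e=1$ differ by integers. So if $s_+<2$, either they all equal $a<2/3$, or they are $a,a,a+1$ with $a<1/3$. The integer variable $\xi+a$ has mean $a$, whence $v\ge a-a^2$. This gives $v\lambda\ge3(1-a)>1$ in the first case and $v\lambda\ge2(1-a)>1$ in the second. Thus $s_+\ge2$, and in the same way $s_-\ge2$.

Put $f_\pm(x)=\prod_{\sigma_e=\pm1}(1\pm x/w_e)$. Consecutive probabilities are related by
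$$
\Pr(\xi=x+1)f_+(x+1)=\Pr(\xi=x)f_-(x),
$$
and $f_+(-a)=f_-(b)=0$. Summing over $x$, with weights $1$ and $x+1$, we get
\begin{equation}\label{Stein}
\Ex f_+(\xi)=\Ex f_-(\xi),\qquad \Ex\{\xi f_+(\xi)-\xi f_-(\xi)\}=\Ex f_-(\xi).
\end{equation}
Let $\gamma=\Ex\xi^3/v$. The first identity says that $A(s_++\gamma)=B(s_--\gamma)$. Call this common value $G$; it is positive because the two brackets have a positive sum. Then $\Ex f_-(\xi)=1+vG$ and
$$
f_+(x)-f_-(x)=\lambda x+(A+B)(x^3-\gamma x^2).
$$
The second identity in (\ref{Stein}) becomes $v\lambda-1=vG-(A+B)(\Ex\xi^4-\gamma^2v)$. Our assumption therefore implies
\begin{equation}\label{Four}
\frac{(s_++\gamma)(s_--\gamma)}{s}=\frac{G}{A+B}\le\frac{\Ex\xi^4}{v}-\gamma^2 .
\end{equation}

Let $v_1,\dots,v_m$ be the variances of the Bernoulli variables in Lemma \ref{Cycle}. Then
$$
\Ex\xi^4=3v^2+v-6\sum_h v_h^2\le v+3v^2(1-2/m).
$$
Now $m=a+b\le s/3$. Also $\lambda\ge9/s_++9/s_-$, so that $v\le s_+s_-/(9s)$. As $s\ge6$, we obtain $\Ex\xi^4/v\le1+s_+s_-(1-6/s)/(3s)$, and (\ref{Four}) gives
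$$
\big\{(s-1)\gamma^2+(s_--s_+)\gamma\big\}+s_+s_-\Big(\frac23+\frac2s\Big)-s\le0 .
$$
From $s_\pm\ge2$ we have $|s_--s_+|\le s-4$ and $s_+s_-\ge2(s-2)$. The expression in braces is thus at least $-(s-4)^2/\{4(s-1)\}\ge-s/4$. The next term is at least $4s/3+4/3-8/s\ge4s/3$. The left hand side is then at least $s/12$, a contradiction. $\Box$

\medskip
Longer cycles can be excluded when the margins are well separated. The following Lemma is proved in the Appendix.

\begin{lemma}\label{Sep}
Let $C=k\ge4$ and $\Delta\ge(3k)^{10}$. If $\bm W\ge0$ has the observed margins and is not a vertex, its support contains a cycle, with signs $\bm\sigma$, such that $U(\bm W+\epsilon\bm\sigma)$ has a positive second derivative at $\epsilon=0$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{Main}
Let $k=\min(R,C)$.
\begin{description}
\item{(i)} For every vertex $\bm Z$, the matrix $\bm P_{\bm Z}$ is a strict local maximum of the marginal likelihood.
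\item{(ii)} At every local maximum, any two rows together have at most $C+1$ positive cells, and any two columns at most $R+1$.
\item{(iii)} If $k\le3$, or if $\Delta\ge(3k)^{10}$, the local maxima are exactly the matrices $\bm P_{\bm Z}$ with $\bm Z$ a vertex.
\end{description}
\end{theorem}
{\sc Proof}
(i) Take $\bm W=\bm Z$. No other table of $\cN$ is supported in $E$, so $\bm M=\bm Z$, the covariance in (\ref{Hess}) vanishes and $Q$ is negative definite. Let $(i,j)\notin E$. If row $i$ and column $j$ lie in different components of $E$, no table supported in $E$ has the lowered margins, and $F_{ij}=0$. Otherwise they are joined by a unique path $e_1,\dots,e_{2l+1}$, with $l\ge1$. The only table contributing to $F_{ij}$ is obtained by subtracting one from the odd numbered cells and adding one to the even numbered ones. Hence
$$
\frac{F_{ij}}{F}=\prod_{h=1}^{l}\frac{z_{e_{2h}}}{z_{e_{2h}}+1}<1,
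$$
and Lemma \ref{Cond}(ii) applies.

(ii) This is Lemma \ref{Rows}(ii), applied to the table and to its transpose.

(iii) We may assume $C=k$. A local maximum $\bm W$ has the observed margins, because $\bm W=\bm M$. Suppose that its support contains a cycle, so that at least two rows have $d_i\ge2$. If $k=2$ this contradicts (ii), and if $k\ge4$ it contradicts Lemma \ref{Sep}.

Let $k=3$. By (ii) every row has $d_i\le2$, and by Lemma \ref{Rows}(iii) each pair of columns supports at most one row. Hence there is exactly one cycle, and it has six cells. These are all the positive cells of three rows, so their sum is at least 6 by Lemma \ref{Rows}(i). Lemma \ref{Hex} gives $v\lambda>1$, while Lemmas \ref{Cond}(i) and \ref{Cycle}(i) give $v\lambda\le1$. $\Box$

\begin{corollary}
The local maxima coincide with the extreme tables for every choice of margins if and only if $k=2$ or $R=C=3$.
\end{corollary}
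{\sc Proof}
A tree is either a caterpillar, that is, a path with leaves attached, or contains three paths of length two issuing from one node \citep{HararySchwenk71}. The latter configuration is the support of $\bm Z_2$ in Example \ref{Ex1}, or of its transpose, and needs three categories of one variable and four of the other.

So, if $k=2$ or $R=C=3$, every component of the support of a vertex is a caterpillar. List its nodes along the path, placing the leaves right after the node to which they are attached, and take the components one after another. The resulting orders of rows and columns show that the vertex is extreme, and Theorem \ref{Main} applies.

For any other shape, extend the configuration above to a spanning tree and put 1 in each of its cells. This table is a vertex for its own margins, hence a local maximum, and it is not extreme. $\Box$

\subsection{Comments on independence}
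\cite{Forcina25} remarks that Plackett's saddle point argument does not easily extend to $R\times C$ tables. The extension follows from Theorem \ref{Main}(ii): independence, $p_{j\mid i}=c_j/n$, is not a local maximum, because two rows have $2C>C+1$ positive cells. Nor is it a local minimum, because it is the unique maximum of $L$ among the matrices with identical rows.

The argument of \cite{Egorychev81} shows that the likelihood equations have no other strictly positive solution. Indeed, for such a solution and $H=\prod_g\ell_g^{r_g}/(\ell_i\ell_h)$, equations (\ref{Cof}) hold for all columns. Thus $\alpha=\ell_i-\ell_h$ satisfies $[H\ell_i\alpha]=[H\alpha^2]=0$, and (HR) with $p=1$ gives $\ell_i=\ell_h$.

\section{Local maxima which are not vertices}
Lemma \ref{Hex} has no analogue for longer cycles. Along a long cycle the integer valued variable $\xi$ can have a variance below the value $1/\lambda$ of its normal approximation. This gives the limits of Theorem \ref{Main}(iii).

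\begin{theorem}\label{Sharp}
The marginal likelihood has a strict local maximum which is not a vertex
\begin{description}
\item{(i)} for some margins of every shape with $R\ge4$ and $C\ge4$;
\item{(ii)} for some $k\times k$ margins with $\Delta\ge D$, for each integer $D\ge1$ and all sufficiently large $k$.
\end{description}
\end{theorem}
{\sc Proof}
(i) In the leading $4\times4$ block put $w_{ii}=w_{i,i+1}=1$, with indices modulo 4. Give each further row a single 1 in column 3, and each further column a single 1 in row 1. All other entries are 0, and the observed margins are those of $\bm W$. There is one cycle, with eight cells. The tables with $\xi=-1,0,1$ contribute $1/16$, $1$, $1/16$ to $F$. Thus
$$
F=9/8,\qquad \Ex\xi=0,\qquad v=1/9,\qquad v\lambda=8/9<1 .
$$

By Lemmas \ref{Cond}(ii) and \ref{Cycle}(i) it remains to bound $F_{ij}$ for an empty cell. Replace the node $i$ by column 3 if $i>4$, and the node $j$ by row 1 if $j>4$. In every case we get two distinct, non adjacent nodes of the cycle. A table contributing to $F_{ij}$ arises by emptying the cells of the replaced nodes, if any, and sending one unit from the first node of the cycle to the second. Here a unit lowers a cell when it passes from a row to a column, and raises it when it passes from a column to a row.

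If $x$ units go along one arc, $1-x$ go along the other. Each arc has cells of both kinds, so non negativity requires $x\in\{0,1\}$. Each of the two resulting tables has an entry 2 and contributes at most $1/2$. Hence $F_{ij}\le1<F$.

\smallskip
(ii) For $h=1,\dots,k$ let $a_h=D(10k+h)$, $w_{hh}=a_h$ and $w_{h,h+1}=a_{k+1-h}$, where column $k+1$ means column 1. All other entries are 0, and again the observed margins are those of $\bm W$. All margins are multiples of $D$. Each row total is $D(21k+1)$, and each column total except the first is $D(21k+2)$.

Suppose that sets $I$ and $J$ have equal totals. Passing to complements if necessary, we may assume $1\notin J$. Then $|I|(21k+1)=|J|(21k+2)$ with $|J|<k$, which forces both sets to be empty. Therefore $\Delta\ge D$.

The support is a single cycle with $2k$ cells. Let $\varphi_w(x)=w^xw!/(w+x)!$, taken as 0 for $x<-w$. The probability that $\xi=x$ is proportional to $\mu(x)=\prod_e\varphi_{w_e}(\sigma_ex)$. This function is even, so $\Ex\xi=0$. Writing $\varphi_w(x)$ as a product of $|x|$ ratios shows that $\varphi_w\le1$ and
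$$
\varphi_w(x)\le\exp\{-|x|(|x|-1)/(6w)\}\qquad(|x|\le2w).
$$
All entries lie between $10kD$ and $11kD$. So, for any arc $\cal A$ of at least $k$ cells and every integer $x$,
\begin{equation}\label{Dom}
\prod_{e\in\cal A}\varphi_{w_e}(\sigma_ex)\le\exp\{-|x|(|x|-1)/(66D)\},
\end{equation}
the product being zero when $|x|>11kD$.

Let $k\to\infty$ with $D$ fixed, and put $\kappa=D^{-1}\log1.1$. Then $\lambda\to2\kappa$ and $\mu(x)\to\exp(-\kappa x^2)$. By (\ref{Dom}) and dominated convergence, $v\to-\Theta'(\kappa)/\Theta(\kappa)$, where $\Theta(\kappa)=\sum_{x\in\mathbb Z}\exp(-\kappa x^2)$. Poisson summation gives
$$
\sqrt\kappa\,\Theta(\kappa)=\sqrt\pi\sum_{x\in\mathbb Z}\exp(-\pi^2x^2/\kappa),
$$
and the right hand side has a positive derivative. Thus $-\Theta'/\Theta<1/(2\kappa)$, and $v\lambda<1$ for large $k$.

Now let $(i,j)$ be an empty cell. The shorter arc from row $i$ to column $j$ has $2l+1\le k$ cells, with $l\ge1$. Choose the sign of $\bm\sigma$ so that $\sigma_e=1$ on its first cell. Let $t$ be the sum of $1/w_e$ over the arc, and $t'$ the sum over its $l$ cells with $\sigma_e=-1$. As any two entries have ratio at most $1.1$,
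$$
3/(11kD)\le t\le0.1,\qquad t\le0.55\lambda,\qquad t'\ge t/3.2 .
$$
The tables contributing to $F_{ij}$ have entries $w_e+\sigma_e(x-1)$ on the arc and $w_e+\sigma_ex$ off it. Let $\mu'(x)$ be their weights, on the same scale as $\mu(x)$. For $|x|\le k^{1/4}$,
$$
\frac{\mu'(x)}{\mu(x)}=\prod_{\sigma_e=1}\Big(1+\frac x{w_e}\Big)\prod_{\sigma_e=-1}\Big(1-\frac{x-1}{w_e}\Big)^{-1}=\exp\{tx-t'+O(tk^{-1/2})\},
$$
where the products run over the arc. By (\ref{Dom}) for the complementary arc, the other values of $x$ contribute $o(1/k)$ to $\sum_x\mu'(x)$. Both estimates are uniform in $(i,j)$.

A centred Bernoulli variable with variance $v_h$ has moment generating function at most $1+v_h(\mathrm e^t-1-t)$. So Lemma \ref{Cycle}(ii) and $v\lambda<1$ give
$$
\log\Ex\exp(t\xi)\le v(\mathrm e^t-1-t)\le0.52\,t^2/\lambda\le0.286\,t .
$$
Since $\sum_x\mu(x)\ge\mu(0)=1$ and $t'\ge0.3125\,t$, we conclude that
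$$
F_{ij}/F=\sum_x\mu'(x)\Big/\sum_x\mu(x)\le\exp(-0.02\,t)+o(t)<1
$$
for large $k$. Lemma \ref{Cond}(ii) completes the proof. $\Box$

\begin{example}
The smallest case of (i) is the $4\times4$ table with all margins equal to 2. Along the cycle, with $p_{i\mid i}=1/2+t$ and $p_{i+1\mid i}=1/2-t$, the likelihood is
$$
16\Big(\frac14-t^2\Big)^4+\Big(\frac12+t\Big)^8+\Big(\frac12-t\Big)^8=\frac9{128}-\frac{t^2}8+O(t^4).
$$
The local maximum at $t=0$ has likelihood $9/128$, while the vertices at $t=\pm1/2$ have likelihood 1.
\end{example}

\section{Discussion}
\cite{Forcina25} argues informally that the maximum likelihood estimate from a single pair of margins is inconsistent. In some irregular problems, such as normal mixtures, a suitable local maximum is consistent even though the global one is not. Theorem \ref{Main} excludes this remedy.

\begin{corollary}
Fix $R$, $C$ and a true matrix of positive conditional probabilities. Let $n\to\infty$, with each row total at least a fixed positive fraction of $n$.
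\begin{description}
\item{(i)} In every sample, every local maximum has at least $R(C-1)/2$ zero probabilities. No sequence of local maxima is therefore consistent.
\item{(ii)} With probability $1-O(n^{-1/2})$ the local maxima are exactly the vertices, and each has exactly $(R-1)(C-1)$ zero probabilities.
\end{description}
\end{corollary}
{\sc Proof}
Averaging Theorem \ref{Main}(ii) over pairs of rows gives $\sum_id_i\le R(C+1)/2$, which is (i).

For (ii), consider a pair $I,J$ in the definition of $\Delta$. If $J$ is empty or full, the difference of the totals is at least $\min_ir_i$. Otherwise the contribution of the first row to $\sum_{j\in J}c_j$ is binomial, with variance of order $n$, and is independent of the rest. Each value of the sum then has probability $O(n^{-1/2})$. So $\Delta\ge(3k)^{10}$ with probability $1-O(n^{-1/2})$. When $\Delta>0$ the support of a vertex is connected, and hence has $R+C-1$ cells. $\Box$

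\medskip
For $k\le3$ the description of the local maxima is complete at every sample size. For $k\ge4$ the bound $(3k)^{10}$ is very large, and its interest is mainly asymptotic. Theorem \ref{Sharp} shows that the best bound cannot stay bounded as $k$ grows, but we have not determined its rate of growth. Nor have we classified the additional local maxima which may appear for poorly separated margins: Lemma \ref{Rows} restricts their supports, and section 2 shows that they exist.

\section*{Appendix A: the proof of Lemma \ref{Sep}}
We write the second derivative as a Fourier integral and compare it with a Gaussian one. This is the usual method for local limit theorems; see \cite{BarvinokHartigan10} for its use with tables. The leading term can here be arbitrarily small, and the cycle has to be chosen so that the errors are small relative to it.

\subsection*{The cycle and the reduced graph}
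The weight of a cut is the total weight of the edges joining a nonempty proper set of nodes to its complement. If that set consists of rows $I$ and columns $J$, then $\sum_Ir_i-\sum_Jc_j$ is a signed sum of the weights of those edges. Thus every cut of $E$ has weight at least $\Delta$, and $E$ is connected. We shall use the fact that, if $T$ is a spanning tree of maximum weight, each edge $e$ of $T$ is a heaviest edge across the cut defined by $T-e$.

If $E$ contains a cycle with four cells, choose it. Otherwise take a spanning tree $T$ of maximum weight, and choose the cycle formed by $T$ and one more cell of $E$. In the second case two columns share at most one row, so $\sum_id_i(d_i-1)\le k(k-1)$. The rows with $d_i\ge2$ then contain at most $k^2$ positive cells in all.

Let $\cal V$ consist of all the columns and of the rows on the cycle, and put $d=|{\cal V}|-1\le2k-1$. Define a weighted graph on $\cal V$ as follows. Keep the cells of the rows on the cycle, with weights $\tilde w_{ij}=w_{ij}$. Join columns $j$ and $l$ with weight $\tilde w_{jl}=\sum w_{ij}w_{il}/r_i$, the sum running over the other rows. This {\it reduced graph} has at most $2k^2$ edges.

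Consider a cut of the reduced graph. An omitted row having weights $x$ and $r_i-x$ on its two sides contributes $x(r_i-x)/r_i\ge\min(x,r_i-x)/2$. Placing each omitted row on its heavier side gives a cut of $E$. Hence every cut of the reduced graph has weight at least $\Delta/2$.

Attach a real number to each node of $\cal V$, written $u_i$ for a row and $u_j$ for a column, and identify vectors $\bm u$ which differ by a constant. Let $\theta_f$ be the difference across an edge $f$, with $\theta_{ij}=u_i-u_j$, and put
$$
q(\bm u)=\sum_f\tilde w_f\theta_f^2,\qquad \rho(\bm u)=\max\bm u-\min\bm u .
$$
An omitted row contributes $r_is_i$ to $q$, where
$$
\bar u_i=\sum_jp_{j\mid i}u_j,\qquad s_i=\sum_jp_{j\mid i}(u_j-\bar u_i)^2 .
$$
Thus $q$ is the minimum of $\sum_{E}w_{ij}(u_i-u_j)^2$ over values $u_i$ given to the omitted rows. Each of the $d$ gaps between the ordered coordinates of $\bm u$ is spanned by edges of total weight at least $\Delta/2$. So $q$ is at least $\Delta/2$ times the sum of the squared gaps, and
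\begin{equation}\label{Range}
\rho^2\le2d\,q/\Delta .
\end{equation}

\subsection*{The inversion formula}
Let $\psi(x)=\exp(\ii x)-1-\ii x$ and $g=\sum_e\sigma_e\psi(\theta_e)$. Condition on the totals of the omitted rows, whose probability does not depend on $\epsilon$. Fourier inversion for the remaining totals gives
$$
U(\bm W+\epsilon\bm\sigma)=K\int\Phi(\bm u)\exp\{\epsilon g(\bm u)\}\,d\bm u ,
$$
where $K>0$ is a constant, the integral is over the $d$-dimensional torus, and
$$
\Phi=\prod_{i\in\cal V}\exp\Big\{\sum_jw_{ij}\psi(\theta_{ij})\Big\}\prod_{i\notin\cal V}\Big\{1+\sum_jp_{j\mid i}\psi(\bar u_i-u_j)\Big\}^{r_i}.
$$
We must show that $\int g^2\Phi>0$.

The expression in the last braces has squared modulus
$$
1-2\sum_{j<l}p_{j\mid i}p_{l\mid i}\{1-\cos(u_j-u_l)\}.
$$
It follows that
\begin{equation}\label{Mod}
|\Phi|\le\exp\Big\{-\sum_f\tilde w_f(1-\cos\theta_f)\Big\}.
\end{equation}
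Next, $|\psi(x)|\le x^2/2$ and $|\psi(x)+x^2/2|\le|x|^3/6$. If $\rho\le1$, the same expression is $1+z$, with $|z|\le s_i/2\le\rho^2/2$ and $|z+s_i/2|\le\rho s_i/6$. Since $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$, we obtain
\begin{equation}\label{Loc}
\Phi=\exp(-q/2+\zeta),\qquad|\zeta|\le\rho q/2\qquad\mbox{when }\rho\le1 .
\end{equation}

\subsection*{The quadratic part of $g$}
Let $g_2=-\frac12\sum_e\sigma_e\theta_e^2$. We claim that there is a $\beta>0$ such that
\begin{equation}\label{Beta}
|g|\le\beta q,\qquad|g_2|\le\beta q,\qquad|g-g_2|\le\rho\beta q,\qquad\sup_{\bm u}\frac{|g_2|}{q}\ge\frac{\beta}{4k^3}.
\end{equation}
For a cycle with four cells, in rows $i,i'$ and columns $j,j'$, with $\sigma_{ij}=1$,
$$
g=\int_{u_{i'}}^{u_i}\int_{u_{j'}}^{u_j}\exp\{\ii(x-x')\}\,dx'\,dx,\qquad g_2=(u_i-u_{i'})(u_j-u_{j'}).
$$
Thus $|g|\le|g_2|$ and $|g-g_2|\le\rho|g_2|$, and we may take $\beta=\sup|g_2|/q$.

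In the other case, let $e_1,\dots,e_m$ be the path in $T$ from the row to the column of the added cell, so that $m$ is odd and $3\le m<2k$. Put $\delta_h=(-1)^{h+1}\theta_{e_h}$, the decrease of $\bm u$ at step $h$. Give the added cell the sign $+1$. For any function $\chi$,
$$
\sum_e\sigma_e\chi(\theta_e)=\chi\Big(\sum_h\delta_h\Big)-\sum_h\chi(\delta_h)+\sum_{h\ \rm even}\{\chi(\delta_h)+\chi(-\delta_h)\}.
$$
Suppose that $\chi(0)=\chi'(0)=0$ and $|\chi''|\le\gamma$ on $[-\rho,\rho]$. Then
$$
|\chi(x+x')-\chi(x)-\chi(x')|\le\gamma|xx'|
$$
whenever $x$, $x'$ and $x+x'$ lie in that interval. The $\delta_h$ and their partial sums do, so
$$
\Big|\sum_e\sigma_e\chi(\theta_e)\Big|\le\gamma\bar g,\qquad \bar g=\sum_{h<l}|\delta_h\delta_l|+\sum_{h\ \rm even}\delta_h^2 .
$$
This gives $|g|\le\bar g$, $|g_2|\le\bar g$ and $|g-g_2|\le\rho\bar g$. Explicitly,
$$
g_2=-\sum_{h<l}\delta_h\delta_l-\sum_{h\ \rm even}\delta_h^2 .
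$$
Let $\nu$ be the largest value of $(w_{e_h}w_{e_l})^{-1/2}$ over the monomials $\delta_h\delta_l$ which occur here, and put $\beta=2k\nu$. Then
$$
\bar g\le\nu\Big(\sum_h\sqrt{w_{e_h}}\,|\delta_h|\Big)^2\le\beta q,
$$
which proves the first three inequalities in (\ref{Beta}).

For the last one, let $\bm u^{(h)}$ be the indicator of the component of $T-e_h$ containing the start of the path. At $\bm u^{(h)}$ we have $\delta_h=1$ and $\delta_l=0$ for $l\ne h$. The corresponding cut of $E$ contains only cells of rows with $d_i\ge2$, each of weight at most $w_{e_h}$. Hence $q(\bm u^{(h)})\le k^2w_{e_h}$. For the pair $h,l$ defining $\nu$, the symmetric bilinear form of $g_2$ has modulus at least $1/2$ at $(\bm u^{(h)},\bm u^{(l)})$. Therefore $\sup|g_2|/q\ge\nu/(2k^2)=\beta/(4k^3)$.

\subsection*{The sign of the integral}
Take a spanning tree $T'$ of maximum weight in the reduced graph, and use $t_f=\theta_f$, $f\in T'$, as coordinates. The torus becomes the cube $[-\pi,\pi]^d$. Put $q_0=\sum_{f\in T'}\tilde w_ft_f^2$. Every edge of $T'$ has weight at least $\Delta/(4k^2)$. Every other edge is no heavier than those on the path of $T'$ joining its ends. So $\tilde w_f\theta_f^2\le d\,q_0$ for each edge $f$, and
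$$
q_0\le q\le4k^3q_0 .
$$
Let $Z_0=\int_{\mathbb R^d}\exp(-q/2)\,d\bm t$, and let $\Ex_0$ denote expectation under the density $\exp(-q/2)/Z_0$. Under this density $q$ is chi-squared with $d$ degrees of freedom.

In the central region $q\le10k^3$, inequality (\ref{Range}) and $\Delta\ge(3k)^{10}$ give $10k^3\rho\le0.27$. The region thus lies inside the cube, and $|\exp(\zeta)-1|\le1/4$ in (\ref{Loc}). Using $2|g_2||g-g_2|\le g_2^2/5+5|g-g_2|^2$, we find that in this region
\begin{equation}\label{Cen}
\mathrm{Re}(g^2\Phi)\ge\big(g_2^2/2-8|g-g_2|^2\big)\exp(-q/2).
\end{equation}
The variance of a Gaussian quadratic form is twice the sum of its squared eigenvalues. Hence (\ref{Beta}) and (\ref{Range}) give
$$
\frac12\Ex_0g_2^2\ge\frac{\beta^2}{16k^6},\qquad
8\Ex_0|g-g_2|^2\le\frac{16d^2(d+2)(d+4)\beta^2}{\Delta}\le\frac{320k^4\beta^2}{\Delta}\le\frac{\beta^2}{180k^6}.
$$

Now take a point of the cube outside the central region, and recall that $1-\cos x\ge x^2/5$ for $|x|\le\pi$. The sum in (\ref{Mod}) is always at least $q_0/5$. If all $|\theta_f|\le\pi$, it is also at least $q/5>2k^3$. If some $|\theta_f|>\pi$, then
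$$
\pi^2<d\sum_{f\in T'}t_f^2\le8k^3q_0/\Delta,
$$
so $q_0>10k^3$. In both cases $|\Phi|\le\exp(-k^3-q_0/10)$. The same bound holds for $\exp(-q/2)$ everywhere outside the central region.

Consequently the integral of $|g^2\Phi|/Z_0$ over the rest of the cube, and that of $g_2^2\exp(-q/2)/Z_0$ over the rest of $\mathbb R^d$, are each at most
\begin{align*}
16k^6\beta^2\mathrm e^{-k^3}\,\frac{\int q_0^2\exp(-q_0/10)\,d\bm t}{\int\exp(-2k^3q_0)\,d\bm t}
&=400\,d(d+2)\,k^6\beta^2(20k^3)^{d/2}\mathrm e^{-k^3}\\
&\le1600\,k^8\beta^2(20k^3)^k\mathrm e^{-k^3}\le\frac{\beta^2}{100k^6}.
\end{align*}
The last step holds because $k^{-3}\log\{160000\,k^{14}(20k^3)^k\}$ decreases for $k\ge4$ and is less than $61/64$ at $k=4$. Combining these bounds with (\ref{Cen}),
$$
\frac1{Z_0}\int g^2\Phi\,d\bm t\ \ge\ \Big(\frac1{16}-\frac1{180}-\frac3{200}\Big)\frac{\beta^2}{k^6}>0 .\qquad\Box
$$

\begin{thebibliography}{13}
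\bibitem[Barvinok and Hartigan(2010)]{BarvinokHartigan10}
Barvinok A, Hartigan JA (2010) Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. Advances in Applied Mathematics 45:252--289

\bibitem[Cesari and Colomboni(2026)]{Cesari26}
Cesari T, Colomboni R (2026) Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990

\bibitem[Dinh and Nguy\^en(2006)]{DinhNguyen06}
Dinh TC, Nguy\^en VA (2006) The mixed Hodge--Riemann bilinear relations for compact K\"ahler manifolds. Geometric and Functional Analysis 16:838--849

\bibitem[Egorychev(1981)]{Egorychev81}
Egorychev GP (1981) The solution of van der Waerden's problem for permanents. Advances in Mathematics 42:299--305

\bibitem[Forcina(2025)]{Forcina25}
Forcina A (2025) The marginal likelihood of two-way tables and ecological inference. arXiv:2502.20177

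\bibitem[Harary and Schwenk(1971)]{HararySchwenk71}
Harary F, Schwenk AJ (1971) Trees with Hamiltonian square. Mathematika 18:138--140

\bibitem[Hoeffding(1956)]{Hoeffding56}
Hoeffding W (1956) On the distribution of the number of successes in independent trials. Annals of Mathematical Statistics 27:713--721

\bibitem[Klee and Witzgall(1968)]{KleeWitzgall68}
Klee V, Witzgall C (1968) Facets and vertices of transportation polytopes. In: Mathematics of the Decision Sciences, Part 1, American Mathematical Society, pp 257--282

\bibitem[Kou and Ying(1996)]{KouYing96}
Kou SG, Ying Z (1996) Asymptotics for a $2\times2$ table with fixed margins. Statistica Sinica 6:809--829

\bibitem[Plackett(1977)]{Plackett77}
Plackett RL (1977) The marginal totals of a $2\times2$ table. Biometrika 64:37--42

\bibitem[P\'olya and Schur(1914)]{PolyaSchur14}
P\'olya G, Schur I (1914) \"Uber zwei Arten von Faktorenfolgen in der Theorie der algebraischen Gleichungen. Journal f\"ur die reine und angewandte Mathematik 144:89--113

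\bibitem[Vardi(1996)]{Vardi96}
Vardi Y (1996) Network tomography: estimating source-destination traffic intensities from link data. Journal of the American Statistical Association 91:365--377

\bibitem[Wagner(2011)]{Wagner11}
Wagner DG (2011) Multivariate stable polynomials: theory and applications. Bulletin of the American Mathematical Society 48:53--84
\end{thebibliography}
\end{document}
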